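# A short proof of the central limit theorem for empirical superquantiles/CVaR of stationary sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dedecker and Merlevède showed that the empirical superquantile of level $u$ of a strictly stationary ergodic sequence is asymptotically normal, provided that the quantile function is continuous at $u$ and that the $\alpha$-dependence coefficients satisfy a summability condition involving the lower tail. We give a short proof under the same hypotheses. The only limit theorem it quotes is the central limit theorem for stationary ergodic martingale differences in $\mathbb L^2$. The main step is a convexity lemma, which shows at once that Gordin's martingale differences, a priori only integrable, are square integrable and have the required variance.

**Mathematics subject classifications (2020):** 60F05, 60G10, 62G30, 62M10

**Keywords:** Conditional value-at-risk, Superquantiles, Stationary sequences, Martingale approximation, Huber function

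**Running head:** A short proof of the CLT for superquantiles

## 1 Introduction

Consider a strictly stationary and ergodic sequence $(X_i)_{i\in\mathbb Z}$ of real random variables, with marginal distribution function $F$ and quantile function $F^{-1}(s)=\inf\{t:F(t)\ge s\}$. Write $X_-=\max(-X_0,0)$, and suppose throughout that $\mathbb E(X_-)<\infty$. For $u\in\,]0,1[$, the parameter under study and its plug-in estimator are

$$\frac1u\int_0^uF^{-1}(s)\,ds\qquad\text{and}\qquad\frac1u\int_0^uF_n^{-1}(s)\,ds ,$$

where $F_n$ is the empirical distribution function of $X_1,\dots,X_n$. Up to its sign, this parameter is the risk measure known as superquantile, conditional value-at-risk or expected shortfall (see [1] and [18]).

For independent observations, asymptotic normality can be found in Trindade et al. [19]. Dedecker and Merlevède [5, Theorem 2] proved it for stationary sequences, under a condition of the type introduced in [8], and they showed that this condition is sharp. Dependence is measured there by the coefficients

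$$\alpha_{1,X}(k)=\sup_{t\in\mathbb R}\big\|\mathbb E_0(\mathbf 1_{X_k\le t})-F(t)\big\|_1,\qquad k\ge0,$$

where $\mathbb E_i$ denotes conditional expectation given $\mathcal F_i=\sigma(X_j,\,j\le i)$. Our aim is to give a simpler proof of their theorem.

As in [5], the starting point is a linearisation. With $q=F^{-1}(u)$ and $Y_i=(q-X_i)_+$, one writes

$$\int_0^u\big(F_n^{-1}(s)-F^{-1}(s)\big)\,ds=-\frac1n\sum_{i=1}^n\big(Y_i-\mathbb E(Y_0)\big)+R_n. \tag{1}$$

The term $R_n$ is easy to handle. Wei and Zitikis [20, Corollary 2.1] bound it by a product of two errors, one on the quantile and one on the distribution function (see also [12]). We shall derive a version of their bound which allows an atom at $q$.

The difficulty lies in the central limit theorem for the sum in (1). In [5] it is deduced from the theorem of Dedecker and Rio [7], whose proof rests on Lindeberg's method. Several martingale approaches are also available.

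- Gordin's $\mathbb L^1$ theorem uses the decomposition of [11] together with a converse to the martingale central limit theorem, proved by Esseen and Janson [9] (see [15, Theorems 1 and 2]). The limiting variance must then be identified separately.
- Liverani [16] treats bounded observables of dynamical systems, by passing to the limit along a family of approximating $\mathbb L^2$ martingales. Barrera [2] announced an extension to square integrable observables. This is the closest work to ours in spirit.
- Dedecker and Merlevède [6, Section 2] recover the central limit theorem for $\alpha$-dependent sequences from an $\mathbb L^2$ martingale approximation under the Gordin–Lifšic condition. Here too, the variance is identified in a further step.

We use Gordin's exact decomposition and nothing else. If its terms were in $\mathbb L^2$, the variance of the martingale differences would be given by Pythagoras' identity. Our observation is that this identity survives in $\mathbb L^1$: it suffices to replace the square by Huber's function [13], which is convex and grows linearly. The result (Lemma 5) gives square integrability and the value of the variance together. No blocking, approximating family of martingales or converse limit theorem is then needed. The lemma is elementary, but we know of no earlier use of it for this purpose.

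Section 2 contains the statements and Section 3 their proofs. The convexity lemma is proved in the Appendix (Section 4).

## 2 Central limit theorem

For a nonnegative random variable $Z$ and $v\in\,]0,1[$, put $Q_Z(v)=\inf\{t\ge0:\mathbb P(Z>t)\le v\}$. For $t\ge0$, one has $t<Q_Z(v)$ if and only if $v<\mathbb P(Z>t)$.

**Theorem 1** (Dedecker and Merlevède [5]). *Fix a point $u\in\,]0,1[$ at which $F^{-1}$ is continuous, and suppose that*

$$\sum_{k\ge0}\int_0^{\alpha_{1,X}(k)}\big(1+Q_{X_-}^2(v)\big)\,dv<\infty. \tag{2}$$

*Then the series $\sigma^2(u)=\operatorname{Var}(Y_0)+2\sum_{k\ge1}\operatorname{Cov}(Y_0,Y_k)$ converges absolutely and, as $n\to\infty$,*

$$\sqrt n\left(\frac1u\int_0^uF_n^{-1}(s)\,ds-\frac1u\int_0^uF^{-1}(s)\,ds\right)\xrightarrow{\ \mathcal D\ }\mathcal N\!\left(0,\frac{\sigma^2(u)}{u^2}\right).$$

**Remark 2.** The hypotheses are exactly those of [5]. In particular, $F$ may have an atom at $q$, the positive part of $X_0$ needs no moment, and $\sigma^2(u)$ may vanish.

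The sum in (1) will be treated by the next proposition.

**Proposition 3.** *Let $f$ be a Borel function such that the variables $\xi_i=f(X_i)$ are integrable and centered. Suppose that*

$$\sum_{k\ge0}\mathbb E\big((1+|\xi_0|)\,|\mathbb E_0(\xi_k)|\big)<\infty. \tag{3}$$

*Then $\xi_0\in\mathbb L^2$, the series $\sigma^2=\mathbb E(\xi_0^2)+2\sum_{k\ge1}\mathbb E(\xi_0\xi_k)$ converges absolutely, and $n^{-1/2}\sum_{i=1}^n\xi_i$ converges in distribution to $\mathcal N(0,\sigma^2)$.*

**Remark 4.** Only the proof of Proposition 3 is offered as new. The statement is contained in [7], which works under a weaker condition and also gives the invariance principle. The constant $1$ in (3) is what makes Gordin's series converge in $\mathbb L^1$, and we shall see that (2) provides it at no cost.

## 3 Proofs

We quote one limit theorem, due to Billingsley [3] and Ibragimov [14]: *if $(d_i)$ is a strictly stationary and ergodic sequence of martingale differences with $\mathbb E(d_1^2)<\infty$, then $n^{-1/2}\sum_{i=1}^nd_i$ converges in distribution to $\mathcal N(0,\mathbb E(d_1^2))$.*

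### 3.1 Proof of Proposition 3

The term $k=0$ of (3) shows that $\xi_0\in\mathbb L^2$. Following Gordin [11], set

$$g_i=\sum_{k\ge1}\mathbb E_i(\xi_{i+k}),\qquad h_i=\xi_i+g_i,\qquad d_i=h_i-g_{i-1}.$$

By (3), the series defining $g_i$ converges in $\mathbb L^1$, so that $\mathbb E_{i-1}(h_i)=g_{i-1}$. The triple $(g_i,h_i,d_i)$ is a fixed measurable function of $(X_i,X_{i-1},\dots)$, hence it is stationary and ergodic. Thus $(d_i)$ is a stationary ergodic sequence of integrable martingale differences, and

$$\sum_{i=1}^n\xi_i=\sum_{i=1}^nd_i+g_0-g_n. \tag{4}$$

By (3) again, the series $\xi_0g_0=\sum_{k\ge1}\xi_0\mathbb E_0(\xi_k)$ converges absolutely in $\mathbb L^1$. Hence the series $\sigma^2$ converges absolutely, and $h_0^2-g_0^2=\xi_0^2+2\xi_0g_0$ is integrable with mean $\sigma^2$. Since $h_0$ and $h_1$ have the same law, Lemma 5 applies with $H=h_1$, $H'=h_0$ and $G=\mathbb E_0(h_1)=g_0$. It gives

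$$\mathbb E(d_1^2)=\mathbb E(h_0^2-g_0^2)=\sigma^2 .$$

As $\|g_0-g_n\|_1\le2\|g_0\|_1$, the result follows from (4) and the Billingsley–Ibragimov theorem. $\square$

### 3.2 Proof of Theorem 1

Write $\alpha(k)=\alpha_{1,X}(k)$ and $\xi_i=Y_i-\mathbb E(Y_0)$. In view of (1) and Proposition 3, it is enough to check that (3) holds and that $\sqrt n\,R_n\to0$ in probability.

*Verification of (3).* The computation is the one behind Rio's covariance inequality (see [17, Chapter 1] and [7, Section 6]). Let $b=1+|q|+\mathbb E(Y_0)$ and $W=b+X_-$. Then $W\ge1+|\xi_0|$, $W>Y_0$ and $Q_W=b+Q_{X_-}$.

Fix $k\ge0$, and compute conditional expectations with a regular law of $X_k$ given $\mathcal F_0$. Since $Y_k=\int_0^\infty\mathbf 1_{X_k\le q-s}\,ds$, we have

$$|\mathbb E_0(\xi_k)|\le\int_0^\infty Z_s\,ds,\qquad\text{where } Z_s=\big|\mathbb E_0(\mathbf 1_{X_k\le q-s})-F(q-s)\big| .$$

Now $Z_s\le1$, $\mathbb E(Z_s)\le\alpha(k)$ and $\mathbb E(Z_s)\le2F(q-s)\le2\,\mathbb P(W>s)$. So, for $r,s>0$,

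$$\mathbb E(\mathbf 1_{W>r}Z_s)\le2\min\big(\alpha(k),\mathbb P(W>r),\mathbb P(W>s)\big)=2\int_0^{\alpha(k)}\mathbf 1_{r<Q_W(v)}\mathbf 1_{s<Q_W(v)}\,dv .$$

Integrating in $r$ and $s$, we obtain

$$\mathbb E\big(W\,|\mathbb E_0(\xi_k)|\big)\le2\int_0^{\alpha(k)}\big(b+Q_{X_-}(v)\big)^2\,dv .$$

The right-hand side is summable in $k$ by (2), and (3) follows.

*The term $R_n$.* Since $x+(-x)_+=x_+$, every distribution function $K$ with integrable lower tail satisfies

$$\int_0^u(K^{-1}-q)+\int_0^1(q-K^{-1})_+=\int_0^u(K^{-1}-q)_++\int_u^1(q-K^{-1})_+ .$$

For $K=F$, the second integral on the left is $\mathbb E(Y_0)$ and the right-hand side vanishes. For $K=F_n$, that integral is $n^{-1}\sum_{i=1}^nY_i$. Subtracting the two identities gives (1), with

$$R_n=\int_0^u\big(F_n^{-1}(s)-q\big)_+\,ds+\int_u^1\big(q-F_n^{-1}(s)\big)_+\,ds .$$

By monotonicity, both integrands are at most $|F_n^{-1}(u)-q|$. The first is nonzero only if $F_n(q)<s\le u$, and the second only if $u\le s\le F_n(q^-)$. As $F(q^-)\le u\le F(q)$, it follows that

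$$0\le R_n\le\big|F_n^{-1}(u)-q\big|\,\Big(|F_n(q)-F(q)|+|F_n(q^-)-F(q^-)|\Big). \tag{5}$$

Next, $|\operatorname{Cov}(\mathbf 1_{X_0\le t},\mathbf 1_{X_k\le t})|\le\alpha(k)$, and $\sum_k\alpha(k)<\infty$ by (2). Hence, for every $t$,

$$\mathbb E\big((F_n(t)-F(t))^2\big)\le\frac2n\sum_{k\ge0}\alpha(k). \tag{6}$$

The same bound holds for left limits, by bounded convergence. The second factor in (5) is therefore $O_{\mathbb P}(n^{-1/2})$.

Finally, for $\delta>0$, the definition of $q$ and the continuity of $F^{-1}$ at $u$ give $F(q-\delta)<u<F(q+\delta)$. By (6), the same inequalities hold for $F_n$ with probability tending to one, and they imply $|F_n^{-1}(u)-q|\le\delta$. So the first factor in (5) tends to $0$ in probability, and so does $\sqrt n\,R_n$. $\square$

## 4 Appendix

**Lemma 5.** *Let $H$ and $H'$ be integrable random variables on one probability space, with the same law. Let $G=\mathbb E(H\mid\mathcal G)$ for some sub-$\sigma$-algebra $\mathcal G$. If $H'^2-G^2$ is integrable, then*

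$$\mathbb E\big((H-G)^2\big)=\mathbb E\big(H'^2-G^2\big).$$

**Remark 6.** When $H\in\mathbb L^2$, this is Pythagoras' identity. The point is that neither $H^2$ nor $G^2$ is assumed to be integrable. In Section 3.1, the hypothesis amounts to the integrability of $\xi_0g_0$. For countable state Markov chains, the role of the analogous product is emphasised by Glynn and Infanger [10]. For irreducible aperiodic chains, Brown, Rosenthal and Zhou [4] obtain square integrable martingale differences by another method, from the tightness of the normalised sums.

**Proof.** For $c>0$, let $\varphi_c$ be Huber's function: $\varphi_c(x)=x^2$ if $|x|\le c$, and $\varphi_c(x)=2c|x|-c^2$ otherwise. Its derivative is bounded and Lipschitz, and $\varphi_c''=2\cdot\mathbf 1_{[-c,c]}$ almost everywhere. By Taylor's formula,

$$D_c:=\varphi_c(H)-\varphi_c(G)-\varphi_c'(G)(H-G)=2(H-G)^2\int_0^1(1-t)\,\mathbf 1_{|G+t(H-G)|\le c}\,dt .$$

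So $D_c$ is nonnegative and increases to $(H-G)^2$ as $c\to\infty$.

The three terms defining $D_c$ are integrable. The last one is centered, because $\varphi_c'(G)$ is bounded and $\mathcal G$-measurable. Since $H$ and $H'$ have the same law,

$$\mathbb E(D_c)=\mathbb E\big(\varphi_c(H')-\varphi_c(G)\big).$$

Moreover, $\varphi_c$ is even and $0\le\varphi_c'(x)\le2x$ for $x\ge0$, so that $|\varphi_c(H')-\varphi_c(G)|\le|H'^2-G^2|$. Let $c\to\infty$, using monotone convergence on the left and dominated convergence on the right. $\square$
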